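# Minimax Prediction of Sparsely Observed Distribution-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for sparse-design prediction in the latent Gaussian transport model of Zhou and Müller. Each of $n$ subjects is seen at a fixed number $N\ge2$ of uniformly random times, each visit yields $m\le\infty$ draws from the current distribution, and the latent covariance has bounded second derivatives. With a known reference distribution, link function and transport norm, and under nondegeneracy conditions, the oracle predictor of a trajectory can be estimated with squared Wasserstein error of exact order $m^{-1}+R_N(n)$. Here $R_2(n)=n^{-22/31}$, $R_3(n)=n^{-5/6}$ and $R_N(n)=n^{-1}\log^2n$ for $N\ge4$. The previous bound was $(\log n/n)^{2/3}$ for every fixed $N$, even with $m=\infty$. The same $R_N(n)$ is the minimax rate for a twice differentiable covariance of Gaussian curves observed without noise. The exponent $22/31$ arises because the covariance is measured very accurately near its diagonal, and positive definiteness carries part of that accuracy to distant pairs of times.

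## 1 Introduction

In longitudinal studies, each random curve is typically recorded at a few random times. The standard analysis smooths products of observations to estimate the covariance, and then estimates the conditional expectations of the principal component scores (Yao et al. 2005). For a covariance with bounded second derivatives, the squared error of this smoother is $O(n^{-2/3})$ (Li & Hsing 2010, Zhang & Wang 2016).

Zhou & Müller (2023) carried this analysis over to distribution-valued processes through the representation
$$T(t)=g(Z(t))\odot T_0 ,$$
in which a latent Gaussian process $Z$ scales a subject-specific transport $T_0$. Their Theorem 3 bounds the squared error with which the oracle predictor of a trajectory is estimated. For a fixed number $N$ of visits and the best bandwidth, the bound is $(\log n/n)^{2/3}$, plus a term for estimating each distribution from $m$ draws. Their model has the unusual feature that the latent process carries no measurement error of its own, so that it is observed exactly in the limit $m\to\infty$.

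Existing optimality results do not cover this situation. Cai & Yuan (2010) and Gupta & Sriperumbudur (2026) study noisy curves under tensor-product smoothness. Yan & Yao (2026) prove that $n^{-2/3}$ is optimal for noisy curves over a larger class, defined by an $\mathcal L^2$ approximation rate. Belhakem (2026) obtains $n^{-2/3}\log n$ for mean-square Lipschitz curves. His lower bound requires noise, and he lists sparse noiseless rates as unresolved.

Our goal is to determine how far the sparse-design theorem of Zhou and Müller can be improved. For fixed $N$, uniform times and the assumptions of Section 4.1, the answer is $m^{-1}+R_N(n)$, where
$$
R_N(n)=\begin{cases}n^{-22/31},&N=2,\\ n^{-5/6},&N=3,\\ n^{-1}\log^2n,&N\ge4.\end{cases}\tag{1}
$$
The upper and lower bounds agree up to constants. The third and fourth visits each improve the exponent, and no fixed number of further visits removes the logarithms.

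Two known ideas underlie the result. Close pairs of random design points can be especially informative, as in variance estimation (Shen et al. 2020). Positive definiteness restricts a smooth kernel (Reade 1984), a fact Belhakem (2026) uses to discard blocks of wavelet coefficients. For $N=2$ the two effects interact. We use close pairs to estimate principal components of the fine-scale part of $Z$ on short windows, and then use these local components to denoise the covariance far from the diagonal. The lower bound hides a low-rank perturbation by cancelling its effect on a band around the diagonal.

Section 2 recalls the transport space and Section 3 gives the model and the estimators. The results are stated in Section 4 and their scope is discussed in Section 5. All proofs are in the Supplement below.

## 2 The transport space

Let $\mathcal T$ be the set of nondecreasing maps of $[0,1]$ into itself, identified when equal almost everywhere. A map $T\in\mathcal T$ pushes the uniform distribution to the distribution with quantile function $T$, and $d_W(T,T')=\int|T-T'|$ is the 1-Wasserstein distance. With $T^{-1}$ the generalized inverse, the scalar multiplication of Zhu & Müller (2023) is
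$$
\alpha\odot T=\begin{cases}\mathrm{id}+\alpha(T-\mathrm{id}),&0\le\alpha\le1,\\ \mathrm{id}+|\alpha|(T^{-1}-\mathrm{id}),&-1\le\alpha<0.\end{cases}
$$
Write $\theta(T)=\int(T-\mathrm{id})$ for the mean displacement. Inversion reflects graphs in the diagonal, so it preserves $d_W$ and changes the sign of $\theta$. Also $(T-\mathrm{id})(T^{-1}-\mathrm{id})\le0$. Therefore
$$
\begin{gathered}
d_W(\alpha\odot T,\alpha'\odot T)=|\alpha-\alpha'|\,d_W(T,\mathrm{id}),\qquad \theta(\alpha\odot T)=\alpha\,\theta(T),\\
d_W(\alpha\odot T,\alpha\odot T')=|\alpha|\,d_W(T,T').
\end{gathered}\tag{2}
$$

## 3 Modeling and estimating transport processes

### 3.1 Transport model

For $i=1,\dots,n$, let $T_i(t)=g(Z_i(t))\odot T_{i0}$, $t\in[0,1]$. The $Z_i$ are i.i.d. centered Gaussian processes with covariance $D$, whose eigenvalues are $\eta_1\ge\eta_2\ge\cdots$ and whose eigenfunctions are $\psi_l$. The $T_{i0}$ are i.i.d. with $d_W(T_{i0},\mathrm{id})=\kappa$. The link $g:\mathbb R\to(-1,1)$ and the norm $\kappa\in(0,1/2)$ are known. The times $t_{ij}$, $j=1,\dots,N$, are i.i.d. uniform, and times, processes and transports are jointly independent.

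At time $t_{ij}$ we observe $m$ draws from the distribution with quantile function $T_i(t_{ij})$, all draws being conditionally independent. The reference distribution is thus known and uniform, as in the simulations of Zhou and Müller. Let $\hat T_{ij}$ be the empirical quantile function, with $\hat T_{ij}=T_i(t_{ij})$ if $m=\infty$.

By symmetry we consider prediction for subject 1. Put $\mathbf z=(Z_1(t_{1j}))_j$, $\Sigma=(D(t_{1j},t_{1k}))_{j,k}$ and $\Psi_l=(\psi_l(t_{1j}))_j$. For a fixed $J$, the target in Theorem 3 of Zhou and Müller is
$$
\tilde T^J(t)=g(\tilde Z^J(t))\odot T_{10},\qquad \tilde Z^J=\sum_{l=1}^J\tilde\chi_l\psi_l,\qquad \tilde\chi_l=\eta_l\Psi_l^{\mathsf T}\Sigma^{-1}\mathbf z.\tag{3}
$$
The loss of an estimator $\hat T$ is $\ell(\hat T)=\int d_W\{\hat T(t),\tilde T^J(t)\}^2\,\mathrm dt$. We write $\rho=m^{-1}+R_N(n)$.

### 3.2 Estimators for the latent covariance

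Following Zhou and Müller, set $\hat U_{ij}=\pm d_W(\hat T_{ij},\mathrm{id})/\kappa$, with the plus sign if and only if $\theta(\hat T_{ij})\ge0$. Clip $\hat U_{ij}$ to $[-g(m),g(m)]$, apply $g^{-1}$, and call the result $Y_{ij}$. We split subjects $2,\dots,n$ into two halves and omit the index $i$ where possible.

The levels $p,q,r$ always range over powers of two. Let $V_p$ be the space of functions that are linear on each dyadic interval of length $1/p$. Put $W_1=V_1$ and $W_p=V_p\ominus V_{p/2}$. For $p\ge2$, call the dyadic intervals of length $2/p$ *cells*. Then $W_p$ has an orthonormal basis with two functions supported on each cell, each having integral zero and bounded by $C\sqrt p$ (Alpert 1993). We use levels up to $p_*$, the largest power of two not exceeding $\max(1,\rho^{-1/4})$.

For $f\in W_p$, define
$$
S_j(f)=f(t_j)Y_j,\qquad S_{jk}(f)=\frac p2\,f(t_j)\,\mathbf 1\{t_j,t_k\text{ share a cell}\}\,(Y_j-Y_k),
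$$
with $S_{jk}=S_j$ when $p=1$. Let $q\le p\le p_*$, and let $u$ and $v$ run over the bases of $W_p$ and $W_q$. The $(u,v)$ entry of the raw block $\tilde\Theta_{pq}$ is the average, over the first half, of
$$
S_1(u)S_2(v)\ \ (N=2),\qquad S_{12}(u)S_3(v)\ \ (N=3),\qquad S_{12}(u)S_{34}(v)\ \ (N\ge4).\tag{4}
$$
We set $\hat\Theta_{pq}=\tilde\Theta_{pq}$ except in the two cases below. There, $\Pi_k(\hat A)$ is the projection onto the eigenvectors for the $k$ largest eigenvalues of $(\hat A+\hat A^{\mathsf T})/2$, or the identity if $k$ exceeds the dimension.

* **If $N=3$ and $pq^2>n^{1/2}$,** let $\hat A$ be the version of $\tilde\Theta_{qq}$ computed from the second half. Put $\hat\Theta_{pq}=\tilde\Theta_{pq}\Pi_k(\hat A)$ with $k=\lfloor n^{1/2}/(pq)\rfloor$.

* **If $N=2$ and $p^{13}q^{15}>n^4$,** split $[0,1]$ into windows of length $d$, the smallest dyadic length that is at least $\max\{(q/p)^{3/4},2/p\}$. For each window, let $\hat A$ be the average over the second half of the matrix
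$$
-\tfrac12\,u(t_1)u'(t_2)(Y_1-Y_2)^2,\tag{5}
$$
where $u,u'$ run over the level-$p$ basis functions in that window. Multiply the corresponding rows of $\tilde\Theta_{pq}$ on the left by $\Pi_k(\hat A)$, with $k=\lfloor(nd\,p^{-2}q^{-3})^{1/2}\rfloor$.

Finally, symmetrize the diagonal blocks and put $\hat\Theta_{qp}=\hat\Theta_{pq}^{\mathsf T}$. The estimator $\hat D$ is the kernel with these coefficients.

### 3.3 Predicting sparsely observed trajectories

The variance function $\sigma^2(t)=D(t,t)$ is estimated separately. The coefficient of $\hat\sigma^2\in V_{p_*}$ on $u$ is the first-half average of $S_{12}(u)$, with each $Y_j$ replaced by $Y_j^2$.

Let $\hat\Sigma$ have diagonal entries $\hat\sigma^2(t_{1j})$ and off-diagonal entries $\hat D(t_{1j},t_{1k})$. Let $(\hat\eta_l,\hat\psi_l)$ be the eigenpairs of the positive part of $\hat D$. Substituting these quantities in (3), with $(Y_{1j})_j$ for $\mathbf z$, gives $\hat Z^J$.

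To estimate $T_{10}$, clip the function $\mathrm{id}+(\hat T_{11}-\mathrm{id})/|\hat U_{11}|$ to $[0,1]$, take its increasing rearrangement, and invert it if $\hat U_{11}<0$. Call the result $\hat T_{10}$. The predictor is
$$\hat T^J(t)=g(\hat Z^J(t))\odot\hat T_{10},$$
with $\hat T^J=\mathrm{id}$ if $\hat\Sigma$ is singular or $\hat U_{11}=0$.

## 4 Theoretical results

### 4.1 General assumptions

**Assumption 1.** For a constant $\theta_0\in(0,\kappa]$, we have $\theta(T_{i0})\ge\theta_0$ almost surely.

**Assumption 2.** The link $g$ is an odd $C^1$ bijection onto $(-1,1)$, and $c_ge^{-|x|/c_g}\le g'(x)\le1/c_g$ for some $c_g>0$.

**Assumption 3.** The covariance $D$ is $C^2$, and its partial derivatives of orders $0$, $1$ and $2$ are bounded by $L$.

**Assumption 4.** We have $\eta_l-\eta_{l+1}\ge1/L$ for $l\le J$, and $\mathbb E\,\lambda_{\min}(\Sigma)^{-1/4}\le L$.

Assumption 1 strengthens the first-moment bound on $1/\theta(T_0)$ used by Zhou and Müller. Assumption 2 holds for $g(x)=(2/\pi)\arctan x$ and for $g(x)=\tanh(x/2)$. Assumption 3 is their smoothness condition. Assumption 4 makes the target (3) well defined and stable, uniformly over the model.

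Let $\mathcal P$ be the class of laws of $(Z,T_0)$ that satisfy these assumptions. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $N,J,L,g,\kappa,\theta_0$, but never on $n$ or $m$. The symbol $\|\cdot\|$ denotes an $\mathcal L^2$ norm.

### 4.2 Asymptotics

We first give the rates attained by the estimators of Section 3.

**Theorem 1.** *Fix $N\ge2$, and let $n\ge3$ and $1\le m\le\infty$.*

*(a) Under Assumptions 1–3, $\mathbb E\|\hat D-D\|^2\lesssim m^{-1}+R_N(n)$.*

*(b) Under Assumptions 1–4, for each $\gamma>0$ there is a constant $C_\gamma$ such that*
$$\sup_{\mathcal P}\mathbb P\big[\ell(\hat T^J)>C_\gamma\{m^{-1}+R_N(n)\}\big]\le\gamma .$$

The main result is the matching lower bound.

**Theorem 2.** *Fix $N\ge2$ and $J\ge1$, and let $L$ exceed a constant $L_0(N,J)$. There is $c>0$ such that, for all sufficiently large $n$ and all $1\le m\le\infty$,*

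*(a) $\displaystyle\inf_{\check D}\sup_{\mathcal P}\mathbb E\|\check D-D\|^2\ge cR_N(n)$;*

*(b) $\displaystyle\inf_{\check T}\sup_{\mathcal P}\mathbb P\big[\ell(\check T)\ge c\{m^{-1}+R_N(n)\}\big]\ge c$.*

*The infima are over all estimators. Both bounds hold on the subclass in which every $T_{i0}$ equals one known smooth map and each $D$ satisfies $\sup_l\|\psi_l\|_\infty<\infty$.*

The exponent for $N=2$ can be read off from the least favorable covariances. They couple level $q$ on one time interval with level $p$ on another, through about $pq$ coefficients of size $n^{-1/2}$. The squared error is therefore $pq/n$. Positive definiteness forces a compensating term at level $p$, which close pairs of times would reveal, so that term is deleted on a diagonal band of width $d$. The construction has three requirements:
$$
\underbrace{qp^5\lesssim n}_{\text{smoothness}},\qquad
\underbrace{q^3p^4d\lesssim n}_{\text{positivity after deletion}},\qquad
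\underbrace{q^6p\,d^{-3}\lesssim n}_{\text{little information outside the band}} .
$$
All three are tight at $p=n^{11/62}$, $q=n^{7/62}$ and $d=n^{-3/62}$, where $pq/n=n^{-22/31}$.

When $m=\infty$ and $T_0$ is known, the data are equivalent to exact values of $Z$. The two theorems therefore also settle a problem for real-valued curves.

**Corollary 1.** *Fix $N\ge2$ and a sufficiently large $L$.*

*(a) Over $\mathcal P$, the minimax prediction rate is the same as for fully known distributions if and only if $m\gtrsim1/R_N(n)$.*

*(b) Suppose $n$ i.i.d. centered Gaussian curves are each observed without noise at $N$ independent uniform times. The minimax squared $\mathcal L^2$ risk over covariances satisfying Assumption 3 has exact order $R_N(n)$.*

The threshold for $m$ is sublinear in $n$. By comparison, Zhou and Müller use $m\gtrsim n^{3/2+\epsilon}$ or $m\gtrsim n^{2+\epsilon}$ to make the estimation of the distributions negligible.

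With two visits, the improvement over $n^{-2/3}$ cannot come from a better linear smoother of the raw covariances.

**Proposition 1.** *Let $N=2$ and $m=\infty$, and let $L$ and $n$ be sufficiently large. Suppose $\check D=K_0+\sum_iK_i\,Z_i(t_{i1})Z_i(t_{i2})$, where the kernels $K_i$ depend only on the observation times. Then $\sup_{\mathcal P}\mathbb E\|\check D-D\|^2\gtrsim n^{-2/3}$.*

## 5 Concluding Remarks

In the transport model, designs with two, three, and four or more visits have different minimax rates. The results are for fixed $N$ and uniform times. The term $m^{-1}$ is shown to be necessary for prediction, but we do not claim that it is necessary for estimating $D$. Each covariance in the lower bound has uniformly bounded eigenfunctions, as Zhou and Müller assume, but we do not impose one such bound on the whole class.

We have treated the reference distribution as known. Estimating it is a separate problem, because in this model it is not the barycenter. By Fubini's theorem, $\int x\{T(x)+T^{-1}(x)-2x\}\,\mathrm dx=-\frac12\|T-\mathrm{id}\|^2$ for every $T\in\mathcal T$. Since $g(Z(t))$ is symmetric and independent of $T_0$,
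$$
\int x\,\mathbb E\{T(t)(x)-x\}\,\mathrm dx=-\tfrac14\,\mathbb E|g(Z(t))|\;\mathbb E\|T_0-\mathrm{id}\|^2 .
$$
Thus $\mathbb E\,T(t)\ne\mathrm{id}$ whenever $D(t,t)>0$.

## Supplement

### S.1 Auxiliary results for the upper bound

**Lemma S.1.** *Under Assumptions 1–3, for each fixed $k\ge1$ and conditionally on the times, the variables $d_W(\hat T_j,T(t_j))$, $|\hat U_j-g(Z(t_j))|$ and $|Y_j-Z(t_j)|$ have $k$th moments $O(m^{-k/2})$.*

*Proof.* Write $z=Z(t_j)$, $U=g(z)$ and $e=d_W(\hat T_j,T(t_j))$. The distance $e$ is at most the uniform distance between the empirical and true distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, its $k$th moment given $(Z,T_0,t_j)$ is $O(m^{-k/2})$.

By (2), $\big||\hat U_j|-|U|\big|\le e/\kappa$. If the signs of $\hat U_j$ and $U$ differ, then $\theta_0|U|\le|\theta(\hat T_j)-\theta(T(t_j))|\le e$. In all cases $|\hat U_j-U|\le3e/\theta_0$.

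Put $\zeta=3e/\{\theta_0\min_{|x-z|\le1}g'(x)\}$. Assumption 2 and Gaussianity give $\mathbb E\zeta^k\lesssim m^{-k/2}$ for every $k$. If $\zeta\le1$ and $|z|\le m-1$, no clipping occurs and $|Y_j-z|\le\zeta$. The complementary event has probability $O(m^{-k'})$ for every $k'$, and on it $|Y_j-z|\le m+|z|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma S.2.** *Let $X,X'$ be random vectors with $\mathbb E|X|^2\le a$ and $\mathbb E|X'|^2\le b$. Put $A=\mathbb EXX^{\mathsf T}$ and $\Theta=\mathbb EXX'^{\mathsf T}$. Let $\tilde\Theta$ and $\hat A$ be independent, with $\mathbb E\|\hat A-A\|_{\rm op}\le\nu$ and $\mathbb E|x^{\mathsf T}(\tilde\Theta-\Theta)|^2\le V$ for all unit vectors $x$. Then, for $k\ge0$,*
$$\mathbb E\|\Pi_k(\hat A)\tilde\Theta-\Theta\|_F^2\le kV+\frac{ab}{k+1}+2\nu b .$$

*Proof.* We may take $\hat A$ symmetric. With $\Pi=\Pi_k(\hat A)$, the squared error equals $\|\Pi(\tilde\Theta-\Theta)\|_F^2+\|(I-\Pi)\Theta\|_F^2$. By independence, the first term has expectation at most $kV$.

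Applying Cauchy–Schwarz to each column of $\Theta$ bounds the second term by $b\|(I-\Pi)A(I-\Pi)\|_{\rm op}$. If $x$ is a unit vector with $\Pi x=0$, then Weyl's inequality gives
$$x^{\mathsf T}Ax\le\lambda_{k+1}(\hat A)+\|\hat A-A\|_{\rm op}\le\frac a{k+1}+2\|\hat A-A\|_{\rm op}.\qquad∎$$

**Lemma S.3.** *Let $M_1,\dots,M_n$ be i.i.d. $K\times K$ matrices, each with at most one nonzero entry. Suppose every entry has second moment at most $\omega$ and fourth moment at most $n\omega^2$. Then*
$$\mathbb E\Big\|\frac1n\sum_iM_i-\mathbb EM_1\Big\|_{\rm op}\lesssim(K\omega/n)^{1/2}.$$

*Proof.* Extend the i.i.d. sequence, take independent random signs $\varepsilon_i$, and put $\phi(k)=\mathbb E\|\sum_{i\le k}\varepsilon_iM_i\|_{\rm op}$. By symmetrization, the left side is at most $2\phi(n)/n$. The function $\phi$ is nondecreasing. An independent Poisson variable $n'$ with mean $n$ satisfies $\mathbb P(n'\ge n)\ge1/2$, so $\phi(n)\le2\mathbb E\phi(n')$.

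By Poisson splitting, $G=\sum_{i\le n'}\varepsilon_iM_i$ has independent centered entries. Their second moments are at most $n\omega$ and their fourth moments are at most $4n^2\omega^2$. For any matrix with independent centered entries, Latała (2005, Theorem 2) gives
$$
\mathbb E\|G\|_{\rm op}\lesssim\max_j\Big(\sum_k\mathbb EG_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\mathbb EG_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}\mathbb EG_{jk}^4\Big)^{1/4}.
$$
Each term is $O\{(Kn\omega)^{1/2}\}$. ∎

In our applications the nonzero entries of $M_i$ belong to a single pair of cells. Since each cell carries two basis functions, we apply the lemma to four submatrices.

### S.2 Proof of Theorem 1

**Reduction to blocks.** Assumption 3 gives $\mathbb E\{Z(s)-Z(t)\}^2\le L(s-t)^2$. By Gaussianity and Lemma S.1, conditionally on the times,
$$
\mathbb E|Y_j|^8\lesssim1,\qquad \mathbb E|Y_j-Y_k|^8\lesssim(|t_j-t_k|+m^{-1/2})^8.\tag{S.1}
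$$
We have $p_*\le\min(m,n)^{1/4}$, so $m^{-1/2}\le1/p$ at every level used.

Put $\bar Z(t)=\mathbb E(Y_1\mid Z,T_0,t_1=t)$ and $\bar D(s,t)=\mathbb E\bar Z(s)\bar Z(t)$. By Lemma S.1,
$$\|\bar D-D\|_\infty\lesssim m^{-1/2},\qquad\mathbb E\{\bar Z(s)-\bar Z(t)\}^2\lesssim(s-t)^2+m^{-1}.$$
Let $X_p$ be the coefficient vector of $\bar Z$ at level $p$, so that the blocks of $\bar D$ are $\Theta_{pq}=\mathbb EX_pX_q^{\mathsf T}$. For $p\ge2$, a basis function integrates to zero on its cell. Hence each coordinate of $X_p$ has second moment $O(p^{-3})$, and this also holds for $p=1$.

The squared distance from $D$ to $V_{p_*}\otimes V_{p_*}$ is $O(p_*^{-4})=O(\rho)$. Thus
$$
\mathbb E\|\hat D-D\|^2\lesssim\rho+\sum_{q\le p\le p_*}e_{pq},\qquad e_{pq}=\mathbb E\|\hat\Theta_{pq}-\Theta_{pq}\|_F^2 .
$$

Given $(Z,T_0)$, the pairs $(t_j,Y_j)$ are i.i.d., and both $S_j(f)$ and $S_{jk}(f)$ have mean $\langle\bar Z,f\rangle$. The two factors in (4) use disjoint visits, so $\tilde\Theta_{pq}$ is unbiased for $\Theta_{pq}$.

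To bound second moments, condition on the times and use (S.1) with Hölder's inequality. A factor $S_j(f)$ contributes $\|f\|^2$. A factor $S_{jk}(f)$ contributes $p^2\cdot p^{-1}\cdot p^{-2}\|f\|^2$, from the normalization, the shared cell and the increment. So for unit vectors $x,y$,
$$
\mathbb E\{x^{\mathsf T}(\tilde\Theta_{pq}-\Theta_{pq})y\}^2\lesssim\begin{cases}1/n,&N=2,\\1/(np),&N=3,\\1/(npq),&N\ge4.\end{cases}\tag{S.2}
$$

**Four or more visits.** By (S.2), $e_{pq}\lesssim1/n$, and there are $O(\log^2n)$ blocks.

**Three visits.** The raw block has risk $O(q/n)$. For $u,v$ at level $q$, the variable $S_{12}(u)S_3(v)$ has second moment $O(1/q)$. Its fourth moment is $O(q^{-1}\int u^4\int v^4)=O(q)$. Since $q^3\le n$, Lemma S.3 gives $\nu\lesssim n^{-1/2}$.

Apply Lemma S.2 with $X=X_q$, $X'=X_p$, $a\asymp q^{-2}$, $b\asymp p^{-2}$ and $V\asymp1/n$. The projected block has risk $O\{n^{-1/2}(pq)^{-1}\}$. The estimator uses whichever block has the smaller bound, so
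$$e_{pq}\lesssim\min\{q/n,\ n^{-1/2}(pq)^{-1}\}.$$
Summing the geometric series in $q$ gives $O(\min\{p/n,\ n^{-3/4}p^{-1/2}\})$. Summing over $p$ then gives $O(n^{-5/6})$.

**Two visits.** The raw block has risk $O(pq/n)$. Fix a window, and let $X$ consist of the $pd$ coordinates of $X_p$ that belong to it. Because $\int u=\int u'=0$, the terms $Y_1^2$ and $Y_2^2$ do not contribute to the mean of (5). That mean is therefore $\mathbb EXX^{\mathsf T}$.

By (S.1), the entries of (5) have second moments $O(d^4)$ and fourth moments $O(p^2d^8)$. Since $p^2\le n$, Lemma S.3 gives $\nu\lesssim d^{5/2}(p/n)^{1/2}$.

Apply Lemma S.2 with $X'=X_q$, $a\asymp dp^{-2}$, $b\asymp q^{-2}$ and $V\asymp q/n$, and add over the $1/d$ windows. As $d\asymp(q/p)^{3/4}$, the risk of the projected block is at most a constant times
$$(ndp^2q)^{-1/2}+d^{3/2}(p/n)^{1/2}q^{-2}\asymp n^{-1/2}p^{-5/8}q^{-7/8}.$$
Consequently,
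$$e_{pq}\lesssim\min\{pq/n,\ n^{-1/2}p^{-5/8}q^{-7/8}\}.$$
The sum over $q$ is bounded by a multiple of the value at which the two expressions cross, namely $p^{2/15}n^{-11/15}$. The sum over $p\le p_*\le n^{11/62}$ is $O(n^{-22/31})$. This proves (a).

**Prediction.** By (S.1), $\mathbb E(Y_1^2-Y_2^2)^2\lesssim p^{-2}$ conditionally on times that share a cell. Each level thus contributes $O(1/n)$ to the variance of $\hat\sigma^2$. Since $|\mathbb E(Y_1^2\mid t_1=t)-\sigma^2(t)|\lesssim m^{-1/2}$, we get
$$\mathbb E\|\hat\sigma^2-\sigma^2\|^2\lesssim n^{-1}\log n+p_*^{-4}+m^{-1}\lesssim\rho .$$

Taking the positive part does not increase $\|\hat D-D\|$. With suitable signs, the eigengaps give $|\hat\eta_l-\eta_l|+\|\hat\psi_l-\psi_l\|\lesssim\|\hat D-D\|$ for $l\le J$ (Bosq 2000, Lemmas 4.2 and 4.3). The times of subject 1 are uniform and independent of these estimators, so
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2+\mathbb E|\hat\Psi_l-\Psi_l|^2\lesssim\rho .$$

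Since $\ell\le1$, it suffices to consider $\rho\to0$. All stochastic orders below are uniform over $\mathcal P$. Assumption 4 gives $\|\Sigma^{-1}\|_{\rm op}=O_P(1)$. Together with Lemma S.1, this yields $\|\hat Z^J-\tilde Z^J\|=O_P(\rho^{1/2})$.

Let $U=g(Z_1(t_{11}))$. Since $\sigma^2(t_{11})\ge\lambda_{\min}(\Sigma)$, we have $1/|U|=O_P(1)$. By Lemma S.1, $\hat U_{11}$ has the sign of $U$ with probability tending to one. Moreover, $\mathrm{id}+(\hat T_{11}-\mathrm{id})/|\hat U_{11}|$ is within $O_P(m^{-1/2})$ of $\mathrm{sign}(U)\odot T_{10}$ in $\mathcal L^1$. Clipping and increasing rearrangement are $\mathcal L^1$ contractions that fix $\mathcal T$, so $d_W(\hat T_{10},T_{10})=O_P(m^{-1/2})$. Finally, (2) gives
$$d_W\{\hat T^J(t),\tilde T^J(t)\}\lesssim|\hat Z^J(t)-\tilde Z^J(t)|+d_W(\hat T_{10},T_{10}),$$
which proves (b). ∎

### S.3 The information in noiseless observations

From now on we identify $[0,1]$ with a circle and write $|s-t|$ for arc distance. Let $\{1\}\cup\{w_{pk}:0\le k<p\}$ be a periodized orthonormal basis of compactly supported $C^2$ wavelets, and let $P_p$ be the projection onto level $p$. Wavelets at level $p$ have supports of length $O(1/p)$, with bounded overlap. We use the standard bounds (Meyer 1992)
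$$
\begin{gathered}
\sum_k|w_{pk}^{(j)}(t)|\lesssim p^{j+1/2}\quad(j=0,1,2),\\
[f]^2:=\iint\frac{\{f(s)-f(t)\}^2}{|s-t|^2}\,\mathrm ds\,\mathrm dt\lesssim\sum_pp\,\|P_pf\|^2 .
\end{gathered}\tag{S.3}
$$
The wavelets have two vanishing moments, so $|\langle f,w_{pk}\rangle|$ is at most $Cp^{-3/2}$ times the integral of $|f''|$ over the supporting arc. Hence
$$\|P_pf\|^2\lesssim\min\{p^{-3}\|f''\|_1^2,\ p^{-4}\|f''\|^2\}.\tag{S.4}$$

Let $\psi_1=1$, and obtain $\psi_{p+1},\dots,\psi_{2p}$ by applying a normalized Hadamard matrix to the level-$p$ wavelets. Then $\|\psi_l^{(j)}\|_\infty\lesssim l^j$ for $j\le2$, so
$$D_0=\sum_{l\ge1}l^{-13/4}\,\psi_l\otimes\psi_l$$
is a $C^2$ covariance with uniformly bounded eigenfunctions. For a kernel $\Delta$ and $\mathbf t=(t_1,\dots,t_N)$, write $\Delta(\mathbf t)=(\Delta(t_j,t_k))_{j,k}$. Put $\Sigma_0=D_0(\mathbf t)$.

**Lemma S.4.** *For distinct times, $\Sigma_0$ is invertible and $y^{\mathsf T}\Sigma_0^{-1}y\lesssim\Lambda^{1/4}Q(y)$, where*
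$$
Q(y)=\sum_jy_j^2+\sum_{j<k}\frac{(y_j-y_k)^2}{|t_j-t_k|^2},\qquad\Lambda=1+\sum_{j<k<l}\frac1{\operatorname{diam}\{t_j,t_k,t_l\}} .
$$

*Proof.* By minimum-norm interpolation in the reproducing kernel space of $D_0$, it suffices to find, for each $y$, a function $f$ with $f(t_j)=y_j$ and $\sum_ll^{13/4}\langle f,\psi_l\rangle^2\lesssim\Lambda^{1/4}Q$.

The times cut the circle into $N$ arcs. The difference quotient of $y$ across each arc is at most $Q^{1/2}$ in absolute value. At each $t_j$, prescribe as derivative the quotient of the shorter adjacent arc. Let $f$ be the $C^1$ piecewise cubic with these values and derivatives.

On an arc of length $b$ we have $|f''|\lesssim Q^{1/2}/b$. Furthermore, $f''=0$ there unless the arc is at least as long as one of its neighbors. In that case $1/b\le2\Lambda$, because three times lie within distance $2b$ if $N\ge3$, and $b\ge1/2$ if $N=2$.

It follows that $\|f\|_\infty^2+\|f''\|_1^2\lesssim Q$ and $\|f''\|^2\lesssim\Lambda Q$. By (S.4), the required sum is at most a constant times
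$$Q+Q\sum_pp^{1/4}\min(1,\Lambda/p)\lesssim\Lambda^{1/4}Q.\qquad∎$$

In particular, $\lambda_{\min}(\Sigma_0)\gtrsim\min_{j\ne k}|t_j-t_k|^{9/4}$. For large $L$, every $D\succeq D_0$ therefore satisfies the moment condition in Assumption 4.

For a symmetric kernel $\Delta$, define
$$\mathcal I(\Delta)=\mathbb E\|\Sigma_0^{-1/2}\Delta(\mathbf t)\Sigma_0^{-1/2}\|_F^2 .$$
The two Kullback–Leibler divergences between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ sum to $\frac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}$. So if $D,D'\succeq D_0$, the corresponding laws of $(\mathbf t,Z(\mathbf t))$ satisfy
$$\mathrm{KL}\le\tfrac12\,\mathcal I(D'-D).\tag{S.5}$$

**Lemma S.5.** *(a) If $F$ and $G$ are $C^1$ functions whose supports are at least a fixed distance $b_0>0$ apart, then*
$$
\mathcal I(F\otimes G+G\otimes F)\lesssim\|F\|^2\|G\|^2+\mathbf 1_{\{N\ge3\}}\big([F]^2\|G\|^2+\|F\|^2[G]^2\big)+\mathbf 1_{\{N\ge4\}}[F]^2[G]^2 .
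$$
*(b) If $N=2$ and $\Delta$ vanishes on the diagonal, then $\mathcal I(\Delta)\lesssim\iint\Delta(s,t)^2|s-t|^{-4}\,\mathrm ds\,\mathrm dt$.*

*Proof.* (a) By Lemma S.4, the left side is at most a constant times $\mathbb E\{\Lambda^{1/2}Q(F(\mathbf t))Q(G(\mathbf t))\}$. In $Q$ we may drop the pairs with $|t_j-t_k|>b_0/3$, since the single-time terms dominate them.

Expand the product of the two sums. A product of two terms is nonzero only if the one or two times in the first term are at least $b_0/3$ away from those in the second. The two terms must then use disjoint indices. Thus a pair can be combined with a single time only if $N\ge3$, and with another pair only if $N\ge4$.

Next, $\Lambda^{1/2}\le1+\sum\operatorname{diam}^{-1/2}$. A triple made up entirely of times in the two terms meets both groups, so its diameter is at least $b_0/3$. Any other triple contains a time that appears in neither term, and the integral of $\operatorname{diam}^{-1/2}$ over that time is bounded. The remaining integrals factor into the stated norms.

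(b) Here $\Lambda=1$, so Lemma S.4 gives $\lambda_{\min}(\Sigma_0)\gtrsim|t_1-t_2|^2$. ∎

### S.4 Proof of Theorem 2

Let every $T_{i0}$ equal $T_0(x)=(1-e^{-bx})/(1-e^{-b})$, with $b>0$ chosen so that $\theta(T_0)=d_W(T_0,\mathrm{id})=\kappa$. For any $m$, the data are then a randomization of the values $(t_{ij},Z_i(t_{ij}))$. In Steps 1–4 we give the estimator these values.

We use an averaged two-point inequality. Let $\varpi$ be a prior density for a Euclidean parameter $\xi$, and let $h$ be a fixed shift. Suppose the targets at $\xi$ and $\xi+h$ are at least $2e$ apart for all $\xi$ in a set $\Omega$. No estimate is at distance less than $e$ from both targets, so every randomized estimator satisfies
$$
2\int\mathbb P_\xi(\text{error}\ge e)\,\varpi(\xi)\,\mathrm d\xi\ \ge\int_\Omega\min\{\varpi(\xi),\varpi(\xi+h)\}\,\{1-\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi+h})\}\,\mathrm d\xi .\tag{S.6}
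$$

**Step 1: the covariances.** Fix $N$ distinct times in $(0,1)$. Since $\Sigma_0^{-1}\mathbf 1\ne0$, we can label them so that $(\Sigma_0^{-1}\mathbf 1)_1\ne0$. Choose disjoint closed intervals $A_1,\dots,A_N\subset(0,1)$ around them, of length below $1/4$, such that
$$|(\Sigma_0^{-1}\mathbf 1)_1|\gtrsim1\quad\text{for }\mathbf t\in A_1\times\dots\times A_N.\tag{S.7}$$
On this compact set, the eigenvalues of $\Sigma_0$ are bounded above and away from zero.

Let $\mathcal U$ and $\mathcal V$ consist of the wavelets supported in $A_1$ and $A_2$, respectively, at the levels in the table. Each wavelet $u$ receives a weight $a_u$ that depends only on its level.

| $N$ | Levels of $\mathcal U$ | Levels of $\mathcal V$ | Weight at level $r$ | $\mu_1$ | $\mu_2$ |
|---|---|---|---|---|---|
| $2$ | $q\asymp n^{7/62}$ | $p\asymp n^{11/62}$ | $1$ | $q^{-3}$ | $p^{-3}$ |
| $3$ | $p\asymp n^{1/6}$ | the same | $r^{-1/4}$ | $p^{-3}$ | $p^{-3}$ |
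| $\ge4$ | all in $[n^{1/20},n^{1/10}]$ | the same | $r^{-1/2}$ | $n^{-2/5}$ | $n^{-2/5}$ |

A level $r$ contributes a number of wavelets of order $r$. In all three cases, therefore,
$$\frac1n\sum_{u\in\mathcal U}a_u^2\sum_{v\in\mathcal V}a_v^2\asymp R_N(n).\tag{S.8}$$

For $\xi\in[-1,1]^{\mathcal U\times\mathcal V}$ and a small constant $\epsilon\in(0,1)$, put $B_{uv}=\epsilon n^{-1/2}a_ua_v\xi_{uv}$. Define $D_\xi=D_0+H_\xi$, where the coefficient matrix of $H_\xi$ on $\mathcal U\cup\mathcal V$ is
$$\begin{pmatrix}\mu_1I&B\\B^{\mathsf T}&\mu_2I+\Gamma\end{pmatrix}.$$
For $N\ge3$, take $\Gamma=0$.

For $N=2$, split $\mathcal V$ into consecutive groups of $K=\lceil n^{8/62}\rceil$ wavelets, the last possibly smaller, and put $d=K/p\asymp n^{-3/62}$. Obtain $\Gamma$ from $\mu_1^{-1}B^{\mathsf T}B$ by setting to zero all entries whose two wavelets lie in the same group or in adjacent groups. For large $n$, the kernel of $\Gamma$ vanishes when $|s-t|<d/2$.

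**Step 2: membership in $\mathcal P$.** Let the $\xi_{uv}$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. We show that $\Xi=\{\xi:H_\xi\succeq0\}$ has probability tending to one. By the Schur complement, it suffices that
$$\|\mu_1^{-1}B^{\mathsf T}B-\Gamma\|_{\rm op}\le\mu_2.\tag{S.9}$$
Consider a matrix with independent centered entries in $[-1,1]$ and both dimensions at most $k$. Its operator norm is at most $C\sqrt k$ with probability at least $1-2e^{-k}$ (Vershynin 2018, Theorem 4.4.5).

* For $N=2$, the matrix in (S.9) is block tridiagonal. Its norm is at most $3\mu_1^{-1}\max_j\|B_j\|_{\rm op}^2$, where $B_j$ contains the columns of group $j$. Since $q\le K$, a union bound makes this $O(\epsilon^2q^3K/n)=O(\epsilon^2p^{-3})$ with probability tending to one.
* For $N=3$, with probability tending to one, $\|B\|_{\rm op}^2\lesssim\epsilon^2/n\asymp\epsilon^2\mu_1\mu_2$.
* For $N\ge4$, we always have $\|B\|_F^2\lesssim n^{-1}\log^2n=o(\mu_1\mu_2)$.

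Fix $\epsilon$ small enough for (S.9) to follow, and let $\varpi$ be the density of $\xi$ conditioned on $\Xi$.

By (S.3), a block at levels $r\le r'$ with entries bounded by $c$ defines a kernel with supremum norm $O\{c(rr')^{1/2}\}$ and $C^2$ norm $O(cr^{1/2}r'^{5/2})$. The blocks $\mu_1I$ and $\mu_2I$ thus have bounded $C^2$ norm. The other blocks have $C^2$ norms of at most the following orders:

* For $N=2$, $B$ gives $n^{-1/2}q^{1/2}p^{5/2}\asymp1$, and $\Gamma$ gives $q^4p^3/n\asymp n^{-1/62}$.
* For $N=3$, $B$ gives $n^{-1/2}p^{5/2}=o(1)$.
* For $N\ge4$, $B$ gives $n^{-3/10}\log^2n=o(1)$.

So Assumption 3 holds for large $L$, and $\|H_\xi\|_\infty\to0$ uniformly in $\xi$.

The kernel $H_\xi$ acts on finitely many levels, all tending to infinity, and their span is invariant under $D_0$. For large $n$, the first $J+1$ eigenpairs of $D_\xi$ are therefore those of $D_0$. Only finitely many eigenfunctions change, so the eigenfunctions of each $D_\xi$ are uniformly bounded. Since $D_\xi\succeq D_0$ on $\Xi$, Assumption 4 holds there as well.

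**Step 3: a shift that is hard to detect.** Put
$$\alpha(s)^2=\sum_{u\in\mathcal U}a_u^2u(s)^2,\qquad\beta(t)^2=\sum_{v\in\mathcal V}a_v^2v(t)^2 .$$
By (S.3), $\sup\alpha^2\lesssim\sum_ua_u^2=\int\alpha^2$. Hence $A_1'=\{\alpha^2\ge\frac12\int\alpha^2\}\subset A_1$ has measure bounded away from zero. Define $A_2'\subset A_2$ in the same way from $\beta$.

Fix $(s,t)\in A_1'\times A_2'$, and define unit vectors by $x_u=a_uu(s)/\alpha(s)$ and $y_v=a_vv(t)/\beta(t)$. Take $h=\tau xy^{\mathsf T}$ for a small constant $\tau>0$. Suppose both $\xi$ and $\xi'=\xi+h$ lie in $\Xi$. Then
$$D_{\xi'}-D_\xi=\tau\epsilon n^{-1/2}(F\otimes G+G\otimes F)+\Delta,$$
where $F=\sum_ua_ux_uu$, $G=\sum_va_vy_vv$, and $\Delta$ is the kernel of the change in $\Gamma$. The kernel $\Delta$ is supported in $A_2\times A_2$, so (S.8) gives
$$\delta:=(D_{\xi'}-D_\xi)(s,t)=\tau\epsilon n^{-1/2}\alpha(s)\beta(t)\gtrsim\tau R_N(n)^{1/2}.\tag{S.10}$$

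We next bound the information. By (S.3), the function $F$ satisfies the following, and so does $G$:

* $\|F\|^2=1$ if $N=2$;
* $\|F\|^2=p^{-1/2}$ and $[F]^2\lesssim p^{1/2}$ if $N=3$;
* $\|F\|^2+[F]^2\lesssim1$ if $N\ge4$.

In each case, Lemma S.5(a) gives $\mathcal I(F\otimes G+G\otimes F)\lesssim1$.

The term $\Delta$ occurs only for $N=2$. In that case $x$ and $y$ have boundedly many nonzero coordinates. The identity $\xi'^{\mathsf T}\xi'-\xi^{\mathsf T}\xi=\tau(\xi^{\mathsf T}xy^{\mathsf T}+yx^{\mathsf T}\xi')$ shows that $\Gamma_{vv'}$ changes by $O\{\tau q^3n^{-1}(|y_v|+|y_{v'}|)\}$. Thus $|\Delta|\lesssim\tau q^3p/n$. Also, $\Delta$ vanishes unless its two arguments are at least $d/2$ apart and one of them is within $O(1/p)$ of $t$. Lemma S.5(b) now gives
$$\mathcal I(\Delta)\lesssim\Big(\frac{\tau q^3p}n\Big)^2\frac1{pd^3}=\frac{\tau^2}n\cdot\frac{q^6p}{nd^3}\asymp\frac{\tau^2}n .$$

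Since $\mathcal I^{1/2}$ is a seminorm, $\mathcal I(D_{\xi'}-D_\xi)\lesssim\tau^2/n$ for every $N$. By (S.5) and Pinsker's inequality, the laws of up to $n$ subjects under $\xi$ and $\xi'$ are within $C\tau$ in total variation.

The square root of the cosine-squared density has a square integrable derivative on $\mathbb R$, and squared Hellinger distance is subadditive over products. Shifting by $h$ therefore moves the unconditioned prior by at most $C\|h\|_F=C\tau$ in total variation. Conditioning on $\Xi$ adds $o(1)$. For a small fixed $\tau$ and large $n$, the right side of (S.6) with $\Omega=\Xi\cap(\Xi-h)$ is at least $1/2$.

**Step 4: the bounds of order $R_N(n)$.** Let $(s,t)\in A_1'\times A_2'$. By (S.6) and (S.10), any estimator of $D(s,t)$ errs by at least $cR_N(n)^{1/2}$ with Bayes probability at least $1/4$. The prior does not depend on $(s,t)$, so integrating over these points proves (a).

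For (b), fix the times $\mathbf t\in A_1'\times A_2'\times A_3\times\dots\times A_N$ of subject 1 and its latent values $\mathbf z$, with $|\mathbf z|\le1$. Use the shift associated with $(t_1,t_2)$. Because $\Delta$ vanishes on the diagonal,
$$D_{\xi'}(\mathbf t)-D_\xi(\mathbf t)=\delta E,\qquad E=\mathbf e_1\mathbf e_2^{\mathsf T}+\mathbf e_2\mathbf e_1^{\mathsf T}.$$
Both $D_\xi(\mathbf t)$ and $D_{\xi'}(\mathbf t)$ converge uniformly to $\Sigma_0$. As $\eta_1=1$ and $\psi_1=1$, the first score is $\tilde\chi_1=\mathbf 1^{\mathsf T}D_\xi(\mathbf t)^{-1}\mathbf z$. Under the shift it changes by
$$-\delta\{\mathbf w^{\mathsf T}\mathbf z+o(1)\},\qquad\mathbf w=\Sigma_0^{-1}E\,\Sigma_0^{-1}\mathbf 1 .$$
By (S.7), $|\mathbf w|\gtrsim1$. On the cap $\{|\mathbf z|\le1,\ \mathbf w^{\mathsf T}\mathbf z\ge|\mathbf w|/2\}$, which has fixed volume, the change is at least $c\delta$ in absolute value.

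For bounded $\mathbf z$, the functions $\tilde Z^J$ are uniformly bounded. By (2) and Assumption 2, the distance between the two targets in the metric underlying $\ell^{1/2}$ is
$$\kappa\,\|g(\tilde Z^J_{\xi'})-g(\tilde Z^J_\xi)\|\gtrsim\|\tilde Z^J_{\xi'}-\tilde Z^J_\xi\|\ge|\tilde\chi_1(\xi')-\tilde\chi_1(\xi)|.\tag{S.11}$$
Apply (S.6) to the other $n-1$ subjects, with $(\mathbf t,\mathbf z)$ held fixed. The $\varpi$-average of $\mathbb P_\xi\{\ell\ge cR_N(n)\}$ is then at least $1/4$. On the set of $(\mathbf t,\mathbf z)$ under consideration, their joint density is bounded below uniformly in $\xi$. Integrating over this set gives
$$\sup_{\mathcal P}\mathbb P\{\ell(\check T)\ge cR_N(n)\}\ge c .$$

**Step 5: the bound of order $m^{-1}$.** Let $m<\infty$, take $D=D_0$, and return to the actual data. Both $T_0$ and its inverse are smooth with positive derivatives. The distribution with quantile function $a\odot T_0$ therefore has a density that is bounded away from zero and Lipschitz in $a\in[-1,1]$, uniformly on $[0,1]$. The Kullback–Leibler divergence between the distributions at $a$ and $a'$ is thus $O\{(a-a')^2\}$.

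Fix the times of subject 1 in $A_1\times\dots\times A_N$. Apply (S.6) with $\mathbf z$ as the parameter, prior $\mathcal N(0,\Sigma_0)$, shift $\tau m^{-1/2}\mathbf e_1$, and $\Omega$ a large fixed ball. The prior and the data law each move by $O(\tau)$ in total variation, so the right side is at least $1/2$ for small $\tau$. By (S.7), the first score changes by at least $c\tau m^{-1/2}$. The argument for (S.11) gives a separation of the same order for the targets.

Integrating over the times gives $\sup_{\mathcal P}\mathbb P\{\ell(\check T)\ge c/m\}\ge c$. Since $\max\{m^{-1},R_N(n)\}\ge\rho/2$, this and Step 4 prove (b). ∎

### S.5 Proof of Proposition 1

The argument follows the usual bias–variance analysis of linear estimators (Donoho et al. 1990). Let $\mathcal R$ be the maximal risk. Under $D_0$, each product $Z_i(t_{i1})Z_i(t_{i2})$ has conditional variance at least one. Hence $\mathbb E\sum_{i\ge1}\|K_i\|^2\le\mathcal R$.

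Take $p\asymp n^{1/6}$. For each of the $M=\binom p2$ pairs $p<k<l\le2p$, the covariances
$$D_0+p^{-2}(\psi_k\pm\psi_l)\otimes(\psi_k\pm\psi_l)$$
satisfy Assumptions 3 and 4. They differ by $2^{3/2}p^{-2}f_{kl}$, where the kernels $f_{kl}=(\psi_k\otimes\psi_l+\psi_l\otimes\psi_k)/\sqrt2$ are orthonormal. Subtracting the two conditional biases gives
$$2p^{-4}\,\mathbb E\Big\|\sum_{i\ge1}K_i\,f_{kl}(t_{i1},t_{i2})-f_{kl}\Big\|^2\le\mathcal R .$$

Suppose $\mathcal R\le p^{-4}/2$. Then $\mathbb E\sum_{i\ge1}\langle K_i,f_{kl}\rangle f_{kl}(t_{i1},t_{i2})\ge1/2$ for every pair. Summing over pairs and using the Cauchy–Schwarz and Bessel inequalities yields $M/2\le(\mathcal R\,nM)^{1/2}$. In all cases, therefore,
$$\mathcal R\ge\min\{p^{-4}/2,\ M/(4n)\}\asymp n^{-2/3}.\qquad∎$$
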